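\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Pol}{\mathcal P}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\textbf{On duality and spectral representation of multivariate heavy-tailed Kolmogorov-Pearson diffusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study diffusions with affine drift and quadratic covariance in any dimension, either on $\R^d$ or, under a convexity condition, on an arbitrary proper convex cone. We prove that their Fourier or Laplace transforms are given by a dual diffusion, which on a cone solves a stochastic Riccati equation. The convexity condition is necessary for such a formula. We deduce that the transition semigroup is a finite sum of polynomial modes, up to a remainder whose decay is governed by the moment Lyapunov function $\gamma$ of the top-degree coefficients. This requires neither reversibility nor ellipticity. For reversible irreducible models with tail index $\kappa$, we show that the essential spectrum starts exactly at $-\gamma(\kappa/2)$ and that every eigenfunction below this cutoff is a polynomial of degree less than $\kappa/2$. If the radial noise is non-degenerate, the essential spectrum is the whole half-line above the cutoff.

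\bigskip
\noindent\textbf{Key words.} Convex cone, Duality, Essential spectrum, Fisher-Snedecor diffusion, Moment Lyapunov function, Polynomial diffusion, Riccati equation.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60J60, 60J35, 47D07, 60H10, 33C50.

\section{Introduction}

{\bf The scalar picture.}
Scalar diffusions with affine drift and quadratic variance are known as Kolmogorov-Pearson (KP) diffusions. They fall into six families (see Wong \cite{Wong} and Forman and S\o rensen \cite{FS}). The Ornstein-Uhlenbeck, CIR and Jacobi diffusions have bases of polynomial eigenfunctions. The Student, reciprocal gamma and Fisher-Snedecor diffusions have power tails, so that only finitely many orthogonal polynomials exist. Avram, Leonenko and \v Suvak \cite{ALS} computed the transition density of the Fisher-Snedecor diffusion
\begin{equation}\label{fs}
dX_t=-\theta\Big(X_t-\frac{\beta}{\beta-2}\Big)dt+\sqrt{\frac{4\theta}{\alpha(\beta-2)}X_t(\alpha X_t+\beta)}\,dW_t .
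\end{equation}
The polynomials of degree $n<\beta/4$ contribute the eigenvalues $\lambda_n$, and the remaining spectrum is $[\Lambda,\infty)$, where
\begin{equation}\label{scalar}
\lambda_n=\frac{\theta\,n(\beta-2n)}{\beta-2},\qquad \Lambda=\frac{\theta\beta^2}{8(\beta-2)} .
\end{equation}

Three features of this result suggest that more is true. Every eigenfunction is a polynomial. The parameter $\alpha$, which enters only a lower-order coefficient, is absent from \eqref{scalar}. Finally, the cutoff is the maximum of $\lambda_s$ over \emph{real} degrees $s$, and it is attained at half of the tail index $\beta/2$. In \cite{ALS} these facts are read off from a hypergeometric Green's function. Here we find their counterparts in every dimension, where in general no special functions are available. \\

{\bf Multivariate models.}
Multivariate KP diffusions are the polynomial diffusions of mathematical finance \cite{CKT,FL}, and their statistical theory is under development \cite{PSD}. Their conditional moments are matrix exponentials. With heavy tails, however, the moments need not determine the law, and the polynomials are not dense in $L^2$ of the invariant distribution. The moment matrices therefore leave two questions open: whether there are slow modes other than the polynomial ones, and where the essential spectrum begins. We address these questions for the two classes of Table 1, which are defined in Section 2. Among the scalar families only the Jacobi diffusion is left out.

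\begin{center}\footnotesize
\begin{tabular}{|c||c|c|c|}\hline
{\sf Type}&{\sf State space}&{\sf Condition on the covariance $a$}&{\sf Scalar members}\\ \hline\hline
S&$\R^d$&none&Ornstein-Uhlenbeck, Student\\ \hline
F&proper cone $K$&$x\mapsto\xi\cdot a(x)\xi$ convex for $\xi\in K^*$&CIR, reciprocal gamma, Fisher-Snedecor\\ \hline
\end{tabular}

\smallskip
{\scshape Table 1.}\quad\emph{KP diffusions of Student type (S) and of Fisher-Snedecor type (F).}
\end{center}

{\bf Earlier work.}
With light tails, multivariate polynomial eigenfunctions were studied by Metafune, Pallara and Priola \cite{MPP} for Ornstein-Uhlenbeck operators, and by Bakry, Orevkov and Zani \cite{BOZ} for reversible models with all moments. With heavy tails, the spectral results known to us rely on symmetry or integrability. Denzler and McCann \cite{DM} found the spectrum of the isotropic Student operator by separation of variables. Honda, Oda and Shimeno \cite{HOS} inverted the hypergeometric transform of type $BC$ in the presence of discrete spectrum.

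The affine transform formula is treated by Duffie, Filipovi\'c and Schachermayer \cite{DFS}. Laplace duality on the half-line, including branching processes in a random environment, is developed by Foucart and Vidmar \cite{FV}. Exponential kernels for Brownian motion on positive definite matrices appear in O'Connell \cite{OC}. When the quadratic noise comes from a linear stochastic flow, a dual can be found by conditioning on that flow. In general there is no such flow, since a nonnegative biquadratic form need not be a sum of squares \cite{Choi}. The matrix version of \eqref{fs} has none either (see Section 6).

Moment Lyapunov functions and their link with power tails go back to Kesten \cite{Kesten} and Arnold \cite{Arnold}. Their minimum appears as the edge of a continuous spectrum in the study of passive scalars \cite{HV}. Subtracting a Taylor polynomial from a transform is the idea behind the Fourier metrics of \cite{GTW}. \\

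{\bf Contents and main results.}
Section 2 contains the definitions. In Section 3 we construct the dual diffusion and prove the transform formula (Theorem \ref{dual}). Section 4 gives the representation of the semigroup by polynomial modes (Theorem \ref{rep}). It holds for transforms with no further assumption, and in weighted total variation under the strong Feller property. In Section 5 we determine the spectrum in the reversible case (Theorem \ref{rev}). Section 6 gives the exact spectral gap and examples, including the spectrum of the matrix Fisher-Snedecor diffusion. Appendix A proves the geometric fact on which the construction rests: the conditions that keep the homogeneous diffusion in $K$ are the same as those that keep its dual in $K^*$.

We determine the essential spectrum as a set. We do not prove that it is absolutely continuous, nor that eigenfunctions embedded in it are polynomials.

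\section{General information about multivariate KP diffusions}

Consider the operators
\[
\G f=\tfrac12\tr\big(a(x)\nabla^2f\big)+b(x)\cdot\nabla f,\qquad
\G^\circ f=\tfrac12\tr\big(a_2(x)\nabla^2f\big)+Bx\cdot\nabla f .
\]
Here $b(x)=b_0+Bx$ and $a=a_0+a_1+a_2$, where $a_j$ is a symmetric matrix of homogeneous polynomials of degree $j$. We say that $\G$ defines a \emph{KP diffusion} on a closed set $K\subset\R^d$ if $a\ge0$ on $K$ and $K$ is \emph{invariant}. The latter means that
\[
dX_t=b(X_t)\,dt+a(X_t)^{1/2}dW_t,\qquad X_0=x,
\]
has a $K$-valued weak solution $X^x$ for each $x\in K$.

A cone is \emph{proper} if it is closed and convex, has interior points and contains no line. Its dual cone is $K^*=\{\xi:\xi\cdot x\ge0\text{ for all }x\in K\}$. A KP diffusion is
\begin{itemize}
\item of \emph{type S} if $K=\R^d$. We then put $D=\R^d$ and $\iota=\sqrt{-1}$;
\item of \emph{type F} if $K$ is a proper cone and $x\mapsto\xi\cdot a(x)\xi$ is convex for every $\xi\in K^*$. We then put $D=K^*$ and $\iota=-1$.
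\end{itemize}
Unless stated otherwise, $X$ is of one of these types. The functions $e_\xi(x)=e^{\iota\xi\cdot x}$, $\xi\in D$, are bounded by one on $K$ and determine finite complex measures on $K$. Define a symmetric matrix $\widehat a(\xi)$ and a vector $r(\xi)$, both quadratic in $\xi$, by
\[
x\cdot\widehat a(\xi)x=\xi\cdot a_2(x)\xi,\qquad r(\xi)\cdot x=\tfrac12\,\xi\cdot a_1(x)\xi .
\]
For both types $\widehat a\ge0$ on $D$.

We write $\jp x=(1+|x|^2)^{1/2}$ and $V_s(x)=\jp x^s$, and we denote by $\Pol_s$ the complex polynomials of degree \emph{strictly less} than $s$. It\^o's formula and Gronwall's lemma give $\E V_s(X^x_t)\le e^{C_st}V_s(x)$. They also give the moment formula $\E p(X_t^x)=(e^{t\G}p)(x)$ for $p\in\Pol_s$.

For a proper cone, we call $(x,\xi)\in K\times K^*$ \emph{complementary} if $\xi\cdot x=0$. The following is Theorem 2.3 of Abi Jaber, Bouchard and Illand \cite{ABI}, specialized to cones and written as in their Remark 2.5.

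\begin{thm}[\cite{ABI}]\label{abi}
Let $K$ be a proper cone, let $b$ be continuous with linear growth, and let $a$ be a symmetric matrix of polynomials of degree at most two with $a\ge0$ on $K$. Then $K$ is invariant if and only if, for all complementary pairs,
\begin{equation}\label{inv}
a(x)\xi=0,\qquad \xi\cdot b(x)\ge\tfrac12\sum_j\xi\cdot(\partial_{q_j}a)(x)\,q_j ,
\end{equation}
where $(q_j)$ is an orthonormal basis of $\ran a(x)$.
\end{thm}

\begin{prop}\label{basic}
\begin{itemize}
\item[]
\item[(i)] $\G^\circ$ defines a KP diffusion $Y$ on $K$ of the same type as $X$. Let $x_k\in K$, $R_k\to\infty$ and $x_k/R_k\to y$. Then the processes $X^{x_k}/R_k$ are tight, their moments of each order are bounded on bounded time intervals, and every limit point is a solution for $\G^\circ$ started at $y$.
\item[(ii)] For type F we have $a_0=0$, $b_0\in K$ and $r(\xi)\in K^*$ for all $\xi$. Moreover, $a_1(x)\xi=a_2(x)\xi=0$ for all complementary pairs.
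\end{itemize}
\end{prop}

\begin{proof}
(i) The process $X/R$ has drift $R^{-1}b_0+Bx$ and covariance $R^{-2}a_0+R^{-1}a_1+a_2$. These coefficients obey uniform growth bounds and converge locally uniformly. This gives the moment bounds, tightness and convergence of the martingale problems. The limits are $K$-valued because $K$ is a closed cone. The convexity condition involves only $a_2$.

(ii) Apply \eqref{inv} at $x=0$. Since $K^*$ spans $\R^d$, we get $a_0=0$, and then $b_0\in K$. Hence $a_1(x)=\lim_{t\downarrow0}a(tx)/t\ge0$ on $K$, so that $r(\xi)\in K^*$. If $(x,\xi)$ is complementary, then so is $(tx,\xi)$. Thus $ta_1(x)\xi+t^2a_2(x)\xi=0$ for all $t>0$.
\end{proof}

We call $Y$ the \emph{homogeneous part} of $X$.

\section{The dual diffusion process}

\subsection{Transform formula}

The dual process $(\Phi,\Xi)$ takes values in $\R\times D$ and starts at $(0,\xi)$. For type F it is a weak solution of the stochastic Riccati equation
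\begin{equation}\label{ric}
d\Xi_t=\big(B^{\top}\Xi_t-r(\Xi_t)\big)dt+\widehat a(\Xi_t)^{1/2}d\widehat W_t,\qquad d\Phi_t=b_0\cdot\Xi_t\,dt .
\end{equation}
If $a_2=0$, these are the ordinary Riccati equations of an affine diffusion. For type S the dual has drift $(b_0\cdot\xi,B^\top\xi)$, and its covariance is the symmetric $(1+d)\times(1+d)$ matrix $\widehat C(\xi)$ defined by
\[
(1,x)\cdot\widehat C(\xi)(1,x)=\xi\cdot a(x)\xi,\qquad x\in\R^d .
\]
This matrix is nonnegative because $a\ge0$ on $\R^d$. Its lower right block is $\widehat a(\xi)$.

\begin{thm}\label{dual}
\begin{itemize}
\item[]
\item[(i)] For every $\xi\in D$ a dual process exists for all times and has moments of all orders. For every solution $X^x$ and every dual process,
\begin{equation}\label{transform}
\E\,e^{\iota\xi\cdot X^x_t}=\E\,e^{\iota(\Phi_t+\Xi_t\cdot x)},\qquad x\in K,\quad t\ge0 .
\end{equation}
\item[(ii)] $X$ is unique in law and Markov. Its semigroup $P_t$ preserves bounded continuous functions.
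\item[(iii)] Conversely, consider any KP diffusion on a proper cone. Suppose that for all $\xi\in K^*$ and $t>0$ it satisfies \eqref{transform} with $\iota=-1$ and some real random pair $(\Phi_t,\Xi_t)$ whose law does not depend on $x$. Then it is of type F.
\end{itemize}
\end{thm}

\begin{proof}
(i) For type S the dual equation has continuous coefficients of linear growth. So it has a weak solution with all moments.

For type F, first replace $r$ by $r_n(\xi)=r(\xi)/(1+|\xi|/n)$. By Proposition \ref{basic}(ii), $x\cdot r_n(\xi)=0$ for complementary pairs. Hence this term does not affect the conditions \eqref{inv} for the cone $K^*$. These conditions hold by Proposition \ref{selfdual}, since $K$ is invariant for $\G^\circ$. Theorem \ref{abi} now gives $K^*$-valued solutions $\Xi^n$.

Fix $e$ in the interior of $K$. Then $e\cdot\xi$ is comparable to $|\xi|$ on $K^*$, and $e\cdot r_n\ge0$. It\^o's formula for $(1+e\cdot\Xi^n_t)^p$ and Gronwall's lemma therefore bound all moments of $\Xi^n$ on bounded time intervals, uniformly in $n$. By Kolmogorov's criterion the sequence is tight, and any limit solves \eqref{ric}. The same moment bounds hold for every solution of \eqref{ric}. Note that $\Phi\ge0$, because $b_0\in K$.

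The formula follows by the usual duality argument \cite[Section 4.4]{EK}. Take $X$ and $(\Phi,\Xi)$ independent, and put $H(u,v)=\E\exp\iota(\Phi_v+\Xi_v\cdot X_u)$. The exponential is bounded by one. It\^o's formula, applied in each time variable separately, gives
\[
\partial_uH=\partial_vH=\E\Big[\Big(\tfrac{\iota^2}{2}\,\Xi_v\cdot a(X_u)\Xi_v+\iota\,\Xi_v\cdot b(X_u)\Big)e^{\iota(\Phi_v+\Xi_v\cdot X_u)}\Big].
\]
The right side is continuous in $(u,v)$ by the moment bounds. Hence $H(t,0)=H(0,t)$.

(ii) Formula \eqref{transform} determines the law of $X^x_t$ for all $x$ and $t$. This implies uniqueness and the Markov property \cite[Theorem 4.4.2]{EK}. The right side of \eqref{transform} is continuous in $x$, and the laws of $X_t^x$ are tight for bounded $x$. So they depend weakly continuously on $x$.

(iii) By H\"older's inequality, $t^{-1}\big(\log\E e^{-\xi\cdot X_t^x}+\xi\cdot x\big)$ is convex in $x\in K$. As $t\downarrow0$ it tends to $\frac12\xi\cdot a(x)\xi-\xi\cdot b(x)$. This quadratic polynomial is thus convex on $K$, and hence on $\R^d$.
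\end{proof}

\subsection{Moment Lyapunov function}

Theorem \ref{dual} applies to $Y$ as well, and uniqueness shows that $Y^{cy}$ has the law of $cY^y$ for $c\ge0$. For $s>0$ put
\[
m_t(s)=\sup_{y\in K,\,|y|=1}\E|Y^y_t|^s,\qquad \underline m_t(s)=\inf_{y\in K,\,|y|=1}\E|Y^y_t|^s .
\]
It\^o's formula for $(|y|^2+\delta)^{s/2}$, with $\delta\downarrow0$, shows that both lie between $e^{-C_st}$ and $e^{C_st}$. By the Markov property $m_t(s)$ is submultiplicative in $t$. We may therefore define
\begin{equation}\label{gamma}
\gamma(s)=\lim_{t\to\infty}\frac{\log m_t(s)}t=\inf_{t>0}\frac{\log m_t(s)}t,\qquad \gamma(0)=0,\qquad \Lambda=-\inf_{s\ge0}\gamma(s)\in[0,\infty].
\end{equation}
The function $\gamma$ is finite, and it is convex by H\"older's inequality. It depends only on $K$, $a_2$ and $B$. For the diffusion \eqref{fs}, $Y$ is a geometric Brownian motion and $\gamma(s)=-\lambda_s$. Thus $\Lambda$ agrees with \eqref{scalar}.

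\begin{prop}\label{comp}
Let $s>0$ and $t\ge0$.
\begin{itemize}
\item[(i)] $\E|\Xi_t\cdot y|^s\le\E|\xi\cdot Y^y_t|^s$ for $\xi\in D$ and $y\in K$, with equality if $\Xi$ is the dual of $Y$. Consequently $\E|\Xi_t|^s\le C_s\,m_t(s)|\xi|^s$.
\item[(ii)] As $|x|\to\infty$ in $K$, the ratio $P_tV_s(x)/V_s(x)$ has upper limit $m_t(s)$ and lower limit $\underline m_t(s)$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Let $\varphi(z)=(z^2+\delta)^{s/2}$ and $H(u,v)=\E\varphi(\Xi_v\cdot Y^y_u)$, with $\Xi$ and $Y$ independent. In It\^o's formula the terms containing $a_2$ and $B$ are the same for both time variables. So $\partial_vH=\partial_uH$ for type S, while for type F
\[
\partial_vH-\partial_uH=-\E\big[\varphi'(\Xi_v\cdot Y_u)\,r(\Xi_v)\cdot Y_u\big]\le0 .
\]
Hence $H(0,t)\le H(t,0)$, with equality if $r=0$. Now let $\delta\downarrow0$. The last claim follows by letting $y$ run over a basis of $\R^d$ contained in $K$.

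(ii) Let $|x_k|\to\infty$ and $x_k/|x_k|\to y$. By Proposition \ref{basic}(i) and uniqueness, $X_t^{x_k}/|x_k|$ converges to $Y^y_t$ in law and with all moments. The ratio therefore tends to $\E|Y_t^y|^s$.
\end{proof}

\section{Spectral representation of the transition semigroup}

\subsection{Polynomial part and remainder}

Let $\mathcal B_s$ be the Banach space of complex Borel functions on $K$ with finite norm $\|f\|_s=\sup_K|f|/V_s$. It contains $\Pol_s$.

\begin{thm}\label{rep}
Let $s>0$, and let $\rho>\gamma(s)$ differ from the real parts of the eigenvalues of $\G$ on $\Pol_s$. Let $\mathcal V\subset\Pol_s$ be the sum of the generalized eigenspaces for the eigenvalues with real part greater than $\rho$, and let $F_1,\dots,F_N$ be a basis of $\mathcal V$.
\begin{itemize}
\item[(i)] For every $\xi\in D$ there is a polynomial $p_\xi\in\mathcal V$ such that
\[
\big|P_te_\xi(x)-(e^{t\G}p_\xi)(x)\big|\le C\,e^{\rho t}\jp\xi^s\jp x^s,\qquad x\in K,\quad t\ge0,
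\]
where $C$ does not depend on $\xi$, $x$ or $t$.
\item[(ii)] Suppose that some $P_{t_0}$ is strong Feller. Then there are complex measures $\sigma_1,\dots,\sigma_N$ with finite moments of order $s$ such that, for all $x\in K$ and $t\ge0$,
\[
P_t(x,dy)=\sum_{j=1}^N(e^{t\G}F_j)(x)\,\sigma_j(dy)+R_t(x,dy),\qquad \int\jp y^s\,|R_t|(x,dy)\le Ce^{\rho t}\jp x^s .
\]
\item[(iii)] The exponent $\gamma(s)$ cannot be lowered in (ii): $\|P_tV_s-p\|_s\ge e^{\gamma(s)t}$ for all $p\in\Pol_s$ and $t\ge0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $n$ be the largest integer below $s$. For $\mathrm{Re}\,z\le0$, the error in the Taylor expansion of $e^z$ up to order $n$ is at most $\min(|z|^{n+1},2|z|^n)\le2|z|^s$. Insert this expansion in \eqref{transform}, with $z=\iota\,\Xi_t\cdot x$. By Proposition \ref{comp}(i),
\begin{equation}\label{key}
P_te_\xi=q_t+h_t,\qquad q_t\in\Pol_s,\qquad \|h_t\|_s\le C|\xi|^sm_t(s).
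\end{equation}

It remains to compare $q_t$ with a solution of the moment equations. For integers $k\ge0$ put
\[
d_k=q_{k+1}-e^{\G}q_k=P_1h_k-h_{k+1}.
\]
Then $d_k\in\Pol_s$ and $\|d_k\|_s\le C|\xi|^se^{\rho k}$. Also $\|q_0\|_s\le C\jp\xi^s$. Let $J$ be the spectral projection of $\Pol_s$ onto $\mathcal V$. For some $\delta>0$ we have
\[
\|e^{-k\G}J\|\le Ce^{-(\rho+\delta)k},\qquad \|e^{k\G}(I-J)\|\le Ce^{(\rho-\delta)k}.
\]
Hence the series $p_\xi=Jq_0+\sum_{k\ge0}e^{-(k+1)\G}Jd_k$ converges. For integers $l\ge0$,
\[
q_l-e^{l\G}p_\xi=e^{l\G}(I-J)q_0+\sum_{k<l}e^{(l-1-k)\G}(I-J)d_k-\sum_{k\ge l}e^{(l-1-k)\G}Jd_k .
\]
The right side has norm at most $C\jp\xi^se^{\rho l}$. This proves (i) at integer times. For other times apply $P_u$, $0\le u\le1$, which is uniformly bounded on $\mathcal B_s$.

(ii) We first bound the essential spectral radius by a Lyapunov function argument (cf.\ \cite{Wu}). The product of two strong Feller kernels is continuous in total variation \cite[Chapter 1, \S5]{Revuz}. Let $T\ge2t_0$ be an integer. The moments of $P_T(x,\cdot)$ of order $2s$ are locally bounded in $x$, so $x\mapsto P_T(x,\cdot)$ is also continuous in the total variation norm weighted by $V_s$. By the Arzel\`a-Ascoli theorem, $\mathbf 1_{\{|x|\le R\}}P_T$ is compact on $\mathcal B_s$. The norm of $\mathbf 1_{\{|x|>R\}}P_T$ tends to $m_T(s)$ as $R\to\infty$, by Proposition \ref{comp}(ii). Letting $T\to\infty$, we see that the essential spectral radius of $P_1$ is at most $e^{\gamma(s)}$.

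Choose $\rho'\in(\gamma(s),\rho)$ such that the circle $|z|=e^{\rho'}$ avoids the spectrum of $P_1$. Let $\Pi$ be the Riesz projection for the part of the spectrum outside this circle. It has finite rank, and $\|P_t(I-\Pi)\|\le Ce^{\rho't}$. We claim that $\ran\Pi\subset\Pol_s$.

By \eqref{key}, the class of $P_k\Pi e_\xi$ in $\mathcal B_s/\Pol_s$ is $O(e^{\rho'k})$. On the image of $\ran\Pi$ in this quotient, all eigenvalues of $P_1$ have modulus greater than $e^{\rho'}$. Therefore $\Pi e_\xi\in\Pol_s$.

Next, the circle lies in the unbounded component of the resolvent set, so $\Pi$ is a norm limit of polynomials in $P_1$. Hence each functional $f\mapsto\Pi f(x)$ is integration against a complex measure with a finite moment of order $s$. Every linear functional $\ell$ on $\ran\Pi$ is a finite combination of point evaluations, so $\ell\circ\Pi$ is such a measure too. If it annihilates every $e_\xi$, it is zero. Thus the functions $\Pi e_\xi$ span $\ran\Pi$, which proves the claim.

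It follows that $\|P_tf-e^{t\G}J\Pi f\|_s\le Ce^{\rho t}\|f\|_s$. Writing $J\Pi f=\sum_jF_j\int f\,d\sigma_j$ gives (ii).

(iii) We have $p/V_s\to0$ at infinity. Now use Proposition \ref{comp}(ii) and the inequality $m_t(s)\ge e^{\gamma(s)t}$.
\end{proof}

\begin{rem}
The matrix of $\G$ on $\Pol_s$ is block triangular. Its diagonal blocks are the restrictions of $\G^\circ$ to the homogeneous polynomials of each degree. So all exponents in Theorem \ref{rep} are independent of $a_0$, $a_1$ and $b_0$, which explains the absence of $\alpha$ from \eqref{scalar}. By the choice of $s$, the remainder can be made to decay at any rate less than $\Lambda$.
\end{rem}

\subsection{Invariant distribution and tail index}

Consider the compact group of orthogonal matrices that preserve $K$ and $\G^\circ$; it may be trivial. Let $O$ be Haar distributed on this group and independent of $Y$. We call the diffusion \emph{irreducible} if
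\begin{equation}\label{irr}
\E(\xi\cdot OY_1^y)^2>0\qquad\text{for all non-zero }y\in K,\ \xi\in D .
\end{equation}
It suffices to check \eqref{irr} with $O=I$, in which case the left side is given by the moment formula.

\begin{prop}\label{tail}
\begin{itemize}
\item[]
\item[(i)] If $\Lambda>0$, there is a unique invariant distribution $\pi$. It satisfies $\int V_s\,d\pi<\infty$ whenever $\gamma(s)<0$.
\item[(ii)] If the diffusion is irreducible, then $\underline m_t(s)\ge c_se^{\gamma(s)t}$ for $t\ge1$, with $c_s>0$.
\item[(iii)] If the diffusion is irreducible and $\pi$ is an invariant distribution with unbounded support, then $\int V_s\,d\pi=\infty$ whenever $\gamma(s)>0$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Let $\gamma(s)<0$ and choose $T$ with $m_T(s)<\frac12$. Proposition \ref{comp}(ii) gives $P_TV_s\le\frac12V_s+C$, so $\sup_tP_tV_s(x)<\infty$. By convexity, $\gamma(s')<0$ for some $s'\le1$. Theorem \ref{rep}(i), applied with $s'$ and some $\rho<0$, shows that $P_te_\xi(x)$ has a limit independent of $x$. Hence $P_t(x,\cdot)$ converges weakly to a law $\pi$ independent of $x$. This law is invariant by Theorem \ref{dual}(ii), and it is the only invariant law. The moment bound follows from Fatou's lemma.

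(ii) Put $Z=OY_1^y$ with $|y|=1$. For unit vectors $\eta\in D$, the second moment of $\eta\cdot Z$ is bounded below by \eqref{irr} and compactness, and the fourth moment is bounded above. The Paley-Zygmund inequality gives $\E|\eta\cdot Z|^s\ge c|\eta|^s$ on $D$, uniformly in $y$. Let $\Xi^\circ$ be a dual of $Y$ independent of $Z$, and let $y'\in K$ be any unit vector. By the equality in Proposition \ref{comp}(i),
\[
\E|\xi\cdot Y_t^Z|^s=\E|\Xi^\circ_t\cdot Z|^s\ge c\,\E|\Xi_t^\circ|^s\ge c\,\E|\Xi^\circ_t\cdot y'|^s=c\,\E|\xi\cdot Y_t^{y'}|^s .
\]
Summing over a basis of vectors $\xi\in D$ gives $\E|Y^Z_t|^s\ge c'm_t(s)\ge c'e^{\gamma(s)t}$. By symmetry and the Markov property, the left side equals $\E|Y^y_{t+1}|^s$.

(iii) By (ii) we can choose $T$ with $\underline m_T(s)>2$. Then $P_TV_s\ge2V_s-C$ for some constant $C$. So $h=(V_s-C)_+$ satisfies $P_Th\ge2h$. If $h$ were integrable, invariance would force $\int h\,d\pi=0$, and the support of $\pi$ would be bounded.
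\end{proof}

If $\gamma$ takes both signs, then by convexity it has a unique zero $\kappa>0$. It is negative on $(0,\kappa)$ and positive beyond. Under the hypotheses of (iii), $\kappa$ is the \emph{tail index} of $\pi$, in the sense that the moments of lower order are finite and those of higher order are infinite.

\section{Spectrum of reversible KP diffusions}

We now assume that $\pi$ is a reversible distribution, so that $P_t$ is self-adjoint on $L^2(\pi)$. We keep the notation $\G$ for its generator, and we write $E(\cdot)$ for the spectral resolution of $-\G$.

\begin{thm}\label{rev}
\begin{itemize}
\item[]
\item[(i)] For every $s>0$, the range of $E\big([0,-\gamma(s))\big)$ consists of polynomials of degree less than $s$. In particular, $\sigma_{ess}(-\G)\subset[\Lambda,\infty)$.
\item[(ii)] Suppose that the diffusion is irreducible, that $\gamma$ takes both signs and that $\pi$ has unbounded support. Then
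\[
\min\sigma_{ess}(-\G)=\Lambda=-\gamma(\kappa/2).
\]
The image of $\Pol_{\kappa/2}$ in $L^2(\pi)$ has an orthonormal basis of eigenfunctions, $\G F_j=-\lambda_jF_j$. For $f\in L^2(\pi)$ and $f^\perp=f-\sum_j(f,F_j)F_j$,
\begin{equation}\label{specrep}
P_tf=\sum_je^{-\lambda_jt}(f,F_j)\,F_j+\int_{[\Lambda,\infty)}e^{-\lambda t}\,E(d\lambda)f^\perp .
\end{equation}
\item[(iii)] If in addition $a_2(x)\ge\delta\,xx^\top$ on $K$ for some $\delta>0$, then $\sigma_{ess}(-\G)=[\Lambda,\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $\gamma(s)<\rho<0$. Let $g$ be bounded, compactly supported and orthogonal to $\Pol_s$ with respect to $\pi$. By \eqref{key},
\[
\int e^{-\lambda t}\,(E(d\lambda)e_\xi,g)=(P_te_\xi,g)=O(e^{\rho t}).
\]
Multiply by $e^{zt}$ and integrate over $t>0$. This shows that $\int(\lambda-z)^{-1}(E(d\lambda)e_\xi,g)$ extends holomorphically to $\mathrm{Re}\,z<-\rho$. By Stieltjes inversion, the measure $(E(\cdot)e_\xi,g)$ vanishes on $[0,-\rho)$. The functions $e_\xi$ span a dense subspace of $L^2(\pi)$, so $E([0,-\rho))g=0$. Now let $\rho\downarrow\gamma(s)$.

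We conclude that every $f$ in the range of $E([0,-\gamma(s)))$ is orthogonal to all such $g$. Hence, on each ball, $f$ agrees $\pi$-a.e.\ with an element of $\Pol_s$. The sets of such elements form a decreasing family of non-empty affine subspaces of $\Pol_s$. Since $\Pol_s$ is finite-dimensional, they have a common element.

\smallskip
We prove (ii) and (iii) in four steps. The idea is to construct operators on the sphere at infinity, and to show that the bottom of the spectrum of each belongs to $\sigma_{ess}(-\G)$. No asymptotic formula for $\pi$ is needed. Instead we use slowly varying weights, as in Patterson's construction \cite{Pat}.

\emph{Step 1: a measure at infinity.} Let $\varepsilon_k\downarrow0$ with $\varepsilon_k<\kappa/2$. For $R_k\ge1$ put
\[
w_k(x)=c_k\,\jp x^{\kappa/2+\varepsilon_k}\jp{x/R_k}^{-2\varepsilon_k},
\]
where $c_k$ is chosen so that $\int w_k^2\,d\pi=1$. This is possible by Proposition \ref{tail}(i). By Proposition \ref{tail}(iii) and monotone convergence, $c_k\to0$ if $k$ is fixed and $R_k\to\infty$. So we can choose $R_k$ such that $w_k^2\pi$ gives mass at most $1/k$ to the ball $\{|x|\le k\}$. Along a subsequence, the laws of $x/|x|$ under $w_k^2\pi$ converge to a probability measure $\omega$ on the unit vectors of $K$.

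\emph{Step 2: operators at infinity.} Fix $\tau\in\R$ and put $z=\kappa/2+i\tau$. For a polynomial $g$ on the unit sphere, define the polynomial $\G_\tau g$ on the sphere by
\[
\G^\circ\big(|x|^zg(x/|x|)\big)=|x|^z(\G_\tau g)(x/|x|).
\]
Let $\chi$ be smooth, equal to zero near the origin and to one for $|x|\ge1$. Put
\[
f_k[g](x)=\chi(x)\,|x|^{i\tau}g(x/|x|)\,w_k(x).
\]
For each $k$, the derivatives of order $l$ of this function are $O(\jp x^{\kappa/2-\varepsilon_k-l})$, and $\G$ preserves this property. By It\^o's formula, $f_k[g]$ lies in the domain of every power of the generator. Moreover, $f_k[g]\to0$ weakly in $L^2(\pi)$.

Write $w_k=|x|^{\kappa/2}v_k$. For $|x|\ge1$, the derivatives of $v_k$ of order $l\ge1$ are bounded by $C_l(\varepsilon_k+|x|^{-1})|x|^{-l}v_k$, uniformly in $k$. Hence, for every $j$ and all $x\ne0$,
\[
\G^jf_k[g]=\Big(|x|^{i\tau}(\G^j_\tau g)(x/|x|)+O\big(\varepsilon_k+\jp x^{-1}\big)\Big)w_k ,
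\]
uniformly in $k$. It follows that, for all polynomials $g$ and $h$,
\begin{equation}\label{moments}
\big(\G^jf_k[g],f_k[h]\big)_{L^2(\pi)}\longrightarrow(\G_\tau^jg,h)_{L^2(\omega)} .
\end{equation}
In particular, $\G_\tau$ is symmetric on the polynomials, which are dense in $L^2(\omega)$. Symmetry also shows that it is well defined on their $\omega$-equivalence classes.

For $f=f_k[g]$, invariance gives $\int\G|f|^2d\pi=0$, that is, $-(\G f,f)=\frac12\int|a^{1/2}\nabla f|^2d\pi$. In the limit we obtain
\begin{equation}\label{form}
Q_\tau(g):=-(\G_\tau g,g)_{L^2(\omega)}=\tfrac12\int\big|a_2(u)^{1/2}\big(z\,g(u)\,u+\nabla_Sg(u)\big)\big|^2\omega(du),
\end{equation}
where $\nabla_S$ is the tangential gradient. Let $\mu(\tau)$ be the infimum of $Q_\tau(g)$ over polynomials with $\|g\|_{L^2(\omega)}=1$. By \eqref{form} and the triangle inequality, $\sqrt{\mu}$ is a Lipschitz function of $\tau$.

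\emph{Step 3: $\mu(\tau)\in\sigma_{ess}(-\G)$.} Let $\|g\|_{L^2(\omega)}=1$, and let $\nu$ be the spectral measure of $g$ for the Friedrichs extension of $-\G_\tau$. It is a probability measure on $[\mu(\tau),\infty)$ with mean $Q_\tau(g)$.

We show that $\nu$ is determined by its moments, as in Nussbaum \cite{Nus}. The function $|x|^zg(x/|x|)$ extends holomorphically to a complex neighbourhood of the unit sphere. Cauchy's estimates on $j$ nested neighbourhoods give $\sup|\G^j_\tau g|\le C(Cj^2)^j$. So the moments $\nu_j$ of $\nu$ satisfy Carleman's condition $\sum_j\nu_j^{-1/(2j)}=\infty$. They therefore determine $\nu$ among measures on $[0,\infty)$.

By \eqref{moments}, the measures $(E(\cdot)f_k[g],f_k[g])$ converge weakly to $\nu$. A point outside $\sigma_{ess}(-\G)$ has an open neighbourhood $U$ for which $E(U)$ has finite rank. Then $E(U)f_k[g]\to0$ in norm, so $\nu(U)=0$. Thus the support of $\nu$ lies in $\sigma_{ess}(-\G)$, and it meets $[\mu(\tau),Q_\tau(g)]$. Letting $Q_\tau(g)\downarrow\mu(\tau)$ proves the claim, since the essential spectrum is closed.

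\emph{Step 4: identification of the cutoff.} As a function of $\log\jp x$, the function $\log w_k$ has slope between $\kappa/2-\varepsilon_k$ and $\kappa/2+\varepsilon_k$. Hence
\[
\frac{P_tw_k(x)}{w_k(x)}\ge\E\min\big(Z^{\kappa/2-\varepsilon_k},Z^{\kappa/2+\varepsilon_k}\big),\qquad Z=\frac{\jp{X^x_t}}{\jp x}.
\]
If $|x|\to\infty$ and $x/|x|\to y$, then $Z$ converges in law to $|Y_t^y|$. By Fatou's lemma and compactness of the sphere,
\[
\liminf_{k\to\infty}\ \inf_{|x|\ge k}\frac{P_tw_k(x)}{w_k(x)}\ge\underline m_t(\kappa/2).
\]
Now take $\tau=0$ and $g=1$ in Step 3, and note that $f_k[1]-w_k\to0$ in $L^2(\pi)$. By Proposition \ref{tail}(ii),
\[
e^{-\mu(0)t}\ge\int e^{-\lambda t}\nu(d\lambda)=\lim_k(P_tw_k,w_k)\ge c\,e^{\gamma(\kappa/2)t},\qquad t\ge1 .
\]
Thus $\mu(0)\le-\gamma(\kappa/2)\le\Lambda$. On the other hand, $\mu(0)\ge\Lambda$ by Step 3 and part (i). So these three numbers are equal and belong to the essential spectrum.

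The space $\Pol_{\kappa/2}$ lies in $L^2(\pi)$ and is invariant under $P_t$. Its image therefore has an orthonormal basis of eigenfunctions. By (i) with $s=\kappa/2$, this image contains the range of $E([0,\Lambda))$. This proves \eqref{specrep}, and with it (ii).

Under the hypothesis of (iii), formula \eqref{form} and the identity $u\cdot\nabla_Sg=0$ give $\mu(\tau)\ge\frac12\delta\tau^2$. By continuity, $\mu$ takes every value in $[\Lambda,\infty)$. Step 3 completes the proof.
\end{proof}

\begin{rem}\label{pearson}
Reversibility can be checked from the multivariate Pearson equation $\dv(a\pi)=2b\pi$, understood in the sense of distributions on $\R^d$. This equation makes $\G$ symmetric on test functions. The symmetric diffusion associated with the closure of its Dirichlet form then solves the martingale problem from $\pi$-almost every point. By Theorem \ref{dual}(ii), its semigroup is $P_t$.
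\end{rem}

\begin{rem}
Irreducibility cannot be dropped from (ii). Take a scalar Student diffusion with tail index $\kappa$, together with an independent Ornstein-Uhlenbeck process with a small rate $v$. Then $\Lambda\le\kappa v$, whereas the essential spectrum starts at the cutoff of the Student component.
\end{rem}

\section{Spectral gap and examples}

\subsection{Spectral gap}

Let $-\vartheta$ be the largest real part of an eigenvalue of $B$.

\begin{prop}\label{gap}
Assume the hypotheses of Theorem \ref{rev}(ii), and suppose that $\pi$ has a density. The spectral gap of $-\G$ equals
\[
\Lambda\quad\text{if }\kappa\le2,\qquad\qquad \min\big\{\vartheta,\,-\gamma(\min(2,\kappa/2))\big\}\quad\text{if }\kappa>2 .
\]
For type F and $\kappa>2$ it equals $\vartheta$.
\end{prop}

\begin{proof}
The space $\Pol_{\kappa/2}$ embeds in $L^2(\pi)$. So the numbers $-\lambda_j$ are the eigenvalues of $\G^\circ$ on the homogeneous polynomials of degrees $k<\kappa/2$. For such a polynomial $p$ of degree $k$, we have $|e^{t\G^\circ}p|\le C_p\,m_t(k)$ on the unit vectors of $K$. Hence the eigenvalues in degree $k$ are at most $\gamma(k)$. For $k=2$ this bound is attained, as the choice $p=|y|^2$ shows. For $k=1$ the eigenvalues are those of $B$. Since $\gamma$ is non-increasing on $[0,\kappa/2]$, the formula follows from Theorem \ref{rev}(ii).

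For type F, the norm is comparable on $K$ to a linear function. So $\E|Y^y_t|$ is comparable to $|e^{tB}y|$, and $\gamma(1)=-\vartheta$. The monotonicity of $\gamma$ then shows that the minimum is $\vartheta$.
\end{proof}

As a check, let $\G=(1+|x|^2)\Delta-2(c-1)x\cdot\nabla$ with $c>d/2$. Here $\gamma(s)=s(s-\kappa)$ with $\kappa=2c-d$, and we recover the cutoff $\kappa^2/4$ of the isotropic Student operator (cf.\ \cite{DM}).

\subsection{Matrix Fisher-Snedecor diffusion}

Let $K=K^*$ be the cone of nonnegative real symmetric $m\times m$ matrices, with the trace inner product. For $\theta>0$, $\alpha>m-1$ and $\beta>2$, the matrix analogue of \eqref{fs} has the coefficients
\[
b(x)=-\theta\Big(x-\frac\beta{\beta-2}I\Big),\qquad \xi\cdot a(x)\xi=\frac{4\theta}{\alpha(\beta-2)}\tr\big(\xi x\xi(\alpha x+\beta I)\big).
\]
For $\xi\ge0$ we have $\tr(\xi x\xi x)=|\xi^{1/2}x\xi^{1/2}|^2$, so the convexity condition holds. If $m\ge2$, this biquadratic form takes negative values at some indefinite $x$ and $\xi$. It therefore does not come from a linear flow.

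The cone is invariant for $\G^\circ$ by Proposition \ref{selfdual}, because $a_2(x)\xi$ is a multiple of $x\xi x$, and both $Bx$ and $\dv a_2(x)$ are multiples of $x$. It is also invariant for $\G-\G^\circ$, which is a multiple of the Wishart generator with $\alpha$ degrees of freedom. So $\G$ satisfies the positive maximum principle on $K$, and it defines a diffusion of type F \cite[Theorem 4.5.4]{EK}. The Pearson equation of Remark \ref{pearson} is solved by the matrix $F$ density, which is proportional to
\[
(\det x)^{(\alpha-m-1)/2}\det(\alpha x+\beta I)^{-(\alpha+\beta+m-1)/2}.
\]

Conjugation by orthogonal matrices preserves $\G^\circ$. The average of $\tr(\xi y)$ over the conjugates of $y$ is $\tr\xi\,\tr y/m$, so \eqref{irr} holds. If $y$ has rank one, then $Y^y$ is $y$ times the geometric Brownian motion of the scalar model. By Proposition \ref{tail}(ii), $\gamma$ is therefore the same function as for \eqref{fs}. Finally, $\tr(\xi x\xi x)\ge(\tr\xi x)^2/m$ for $x\ge0$ and all symmetric $\xi$.

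Thus all parts of Theorem \ref{rev} apply. For every $m$ and $\alpha$,
\[
\sigma_{ess}(-\G)=\Big[\frac{\theta\beta^2}{8(\beta-2)},\infty\Big),
\]
and the rest of the spectrum comes from polynomials in the matrix entries of degree less than $\beta/4$. The spectral gap is $\theta$ if $\beta>4$, and it equals the cutoff otherwise. These statements concern all functions of the matrix, and not only functions of its eigenvalues.

\subsection{Non-reversible models}

Every KP diffusion on $\R^d$ with $a(x)>0$ for all $x$ is strong Feller, so all of Theorem \ref{rep} applies to it. On the orthant, type F contains the multitype branching diffusions with immigration in a Brownian environment,
\[
dX^i_t=(b_0+BX_t)_i\,dt+\sqrt{c_iX^i_t}\,dW^i_t+X^i_t\,dN^i_t .
\]
Here the entries of $b_0$, the constants $c_i$ and the off-diagonal entries of $B$ are nonnegative, and $N$ is a Brownian motion with arbitrary covariance, independent of $W$.

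\bigskip
\appendix
\setcounter{section}{1}\setcounter{prop}{0}
\begin{center}
\textbf{Appendix A}

\textbf{Stochastic invariance of the dual cone}
\end{center}

We write $(\dv a_2)_i=\sum_j\partial_j(a_2)_{ij}$.

\begin{prop}\label{selfdual}
Let $K$ be a proper cone. Suppose that $a_2\ge0$ on $K$, that $\widehat a\ge0$ on $K^*$, and that $a_2(x)\xi=0$ for all complementary pairs. Then the following are equivalent:
\begin{itemize}
\item[(i)] $K$ is invariant for the covariance $a_2(x)$ and the drift $Bx$;
\item[(ii)] $K^*$ is invariant for the covariance $\widehat a(\xi)$ and the drift $B^\top\xi$;
\item[(iii)] $\xi\cdot Bx\ge\frac12\,\xi\cdot\dv a_2(x)$ for all complementary pairs.
\end{itemize}
\end{prop}

\begin{proof}
For complementary pairs, $x\cdot\widehat a(\xi)x=\xi\cdot a_2(x)\xi=0$. Since $\widehat a(\xi)\ge0$, all such pairs satisfy
\begin{equation}\tag{A.1}\label{A1}
a_2(x)\xi=0,\qquad\widehat a(\xi)x=0 .
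\end{equation}
Fix one pair. Put $A=a_2(x)$ and $\widehat A=\widehat a(\xi)$, and define a matrix $M$ by $My=(\partial_ya_2)(x)\xi$. Then $\eta\cdot My$ is half of the mixed derivative of $\xi\cdot a_2(x)\xi=x\cdot\widehat a(\xi)x$ in the directions $y$ and $\eta$. Hence $(\partial_\eta\widehat a)(\xi)x=M^\top\eta$. Also $\tr M=\xi\cdot\dv a_2(x)$.

By Theorem \ref{abi}, statements (i) and (ii) amount respectively to the inequalities
\[
\xi\cdot Bx\ge\tfrac12\sum_jq_j\cdot Mq_j,\qquad\qquad \xi\cdot Bx\ge\tfrac12\sum_j\widehat q_j\cdot M^\top\widehat q_j
\]
for all pairs, where $(q_j)$ and $(\widehat q_j)$ are orthonormal bases of $\ran A$ and $\ran\widehat A$. It suffices to show that both sums equal $\tr M$. We deduce this from the identities
\begin{equation}\tag{A.2}\label{A2}
M^2=A\widehat A,\qquad M^\top\widehat A=\widehat AM,\qquad MA=AM^\top .
\end{equation}

To prove \eqref{A2}, we construct smooth curves of complementary pairs. No smoothness of the boundary of $K$ is required. Fix $y\in\R^d$, and let $\phi_t$ be the local flow of the vector field $v(\zeta)=\widehat a(\zeta)y$. By \eqref{A1}, $v$ is orthogonal to every normal vector at every point of $K^*$. By Nagumo's theorem, $\phi_t$ preserves $K^*$ for both signs of $t$.

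Put $\xi_t=\phi_t(\xi)$ for small $|t|$. The function $\zeta\mapsto x\cdot\phi_{-t}(\zeta)$ is nonnegative on $K^*$ near $\xi_t$, and it vanishes at $\xi_t$. Let $x_t$ be its gradient at $\xi_t$. By convexity, $x_t\cdot(\zeta-\xi_t)\ge0$ for all $\zeta\in K^*$. So $(x_t,\xi_t)$ is complementary. At $t=0$,
\[
\dot\xi=\widehat Ay,\qquad\dot x=-Dv(\xi)^\top x=-My .
\]
Differentiating \eqref{A1} along this curve gives $M\dot x+A\dot\xi=0$ and $M^\top\dot\xi+\widehat A\dot x=0$. These are the first two identities in \eqref{A2}.

The same construction on $K$, with the vector field $a_2(\cdot)\eta$, gives a curve with $\dot x=A\eta$ and $\dot\xi=-M^\top\eta$. Now $M\dot x+A\dot\xi=0$ is the third identity.

By the third identity, $M$ preserves $\ran A$. By the first, the map that $M$ induces on $\R^d/\ran A$ has square zero, and so has trace zero. Therefore $\sum_jq_j\cdot Mq_j=\tr M$. In the same way, the second identity shows that $M^\top$ preserves $\ran\widehat A$, and $(M^\top)^2=\widehat AA$ gives $\sum_j\widehat q_j\cdot M^\top\widehat q_j=\tr M$.
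\end{proof}

\end{document}
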